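# Recovery of piecewise constant images from random Fourier samples below the structured low-rank limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise constant image whose edges form the zero set of a trigonometric polynomial of degree $K$ has $O(K^2)$ degrees of freedom. Existing guarantees for recovering it from uniformly random Fourier samples on a grid $\Gamma$ require at least $K|\Gamma|^{1/2}$ samples. We prove that, up to logarithms and geometric constants, $K^{2-2\varepsilon}|\Gamma|^{\varepsilon}$ samples suffice for exact recovery in time $|\Gamma|^{O(1/\varepsilon)}$, for arbitrarily small $\varepsilon>0$. In quasi-polynomial time, $K^2\,\mathrm{polylog}|\Gamma|$ samples suffice, which is optimal up to logarithms. The result covers every nonsingular edge set without a straight component, and straight components must be excluded. We also show that nuclear norm minimization needs order $|\Gamma|^{1/2}$ samples for every image in the model.

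**Index Terms:** Finite Rate of Innovation, Trigonometric Curves, Structured Low-Rank Matrix Completion, Compressed Sensing.

## 1. INTRODUCTION

Finite rate of innovation methods [1] aim to recover a continuous domain signal from about as many samples as it has parameters. Pan, Blu and Dragotti [2] carried this idea over to curves. Ongie and Jacob [3] showed that a piecewise constant image whose edge set has bandwidth $K$ is determined by $O(K^2)$ low-pass Fourier samples. For samples drawn uniformly from a large grid $\Gamma$, Ongie, Biswas and Jacob [4] adapted the analysis of Chen and Chi [5] to a Toeplitz lifting of rank $R$ with filter support $\Lambda_1$. Their main theorem gives recovery by nuclear norm minimization from $O(\rho_1\rho_2\,c_sR\log^4|\Gamma|)$ samples, where $c_s=|\Gamma|/|\Lambda_1|$ and $\rho_1,\rho_2$ are incoherence measures. The journal version [6] replaces $\rho_1\rho_2$ by a single measure, and is the best published guarantee known to us.

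For square supports, $c_sR\ge K|\Gamma|^{1/2}$. These bounds therefore scale like the number of edge pixels, which can far exceed the number of parameters. Directional dictionaries have not closed the gap. Kutyniok and Lim [7] obtain approximate recovery with shearlets from a tailored sampling scheme, while Alberti, Felisi and Güleken [8] find that standard compressed sensing theory gives shearlets no substantial advantage over wavelets.

In this work we lower the exponent of $|\Gamma|$ from $1/2$ to any $\varepsilon>0$, keeping uniform sampling and polynomial running time. A curved arc has a spread-out spectrum. Its correlation with the image gradient can therefore be estimated from a number of samples governed by the length of the arc, and not by the resolution. Polynomial arcs of degree about $2/\varepsilon$ follow an analytic edge to sub-pixel accuracy over a length near $|\Gamma|^{-\varepsilon/2}$, and only polynomially many need to be tested.

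Several ingredients are borrowed. Dictionaries of segments and polynomial edge pieces appear as beamlets [9] and surflets [10]. Halving a residual repeatedly with median estimates comes from sparse Fourier algorithms [11, 12]. Lemma 8 uses the golfing idea of Gross [13]. The last stage combines null-vector curve fitting [14] with Newton iteration on a parametric image family, as in [15].

## 2. THEORY

### 2.1 Signal model: 2-D piecewise constant images

Let $f$ be a nonconstant, piecewise constant function on the unit torus. We observe
$$\hat f[\mathbf k]=\int_{[0,1]^2}f(\mathbf r)e^{-j2\pi\mathbf k\cdot\mathbf r}\,d\mathbf r,\qquad \mathbf k\in\Theta\subset\Gamma=\{-n,\dots,n\}^2 .$$
The edge set is $E=\{\mu_0=0\}$, where $\mu_0$ is its minimal polynomial. Up to a scalar, this is the only trigonometric polynomial bandlimited to the rectangle $\Lambda_0$ that vanishes on $E$ [3].

We center $\Lambda_0$ at the origin and let $K\ge1$ satisfy $\Lambda_0\subset[-K,K]^2$. By uniqueness, $\mu_0$ can then be taken real. Centering may produce half-integer frequencies, in which case $\mu_0$ is periodic up to sign; this affects nothing below. Let $\mathcal B$ be the space of real polynomials bandlimited to $\Lambda_0$, with the Euclidean norm $\|\cdot\|_2$ on coefficients, and normalize $\|\mu_0\|_2=1$.

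As in [6], we assume $\nabla\mu_0\ne0$ on $E$. Then $E$ is a disjoint union of closed analytic curves $E_m$, and
$$\nabla f=\sum_m a_m\,\mathbf n\,d\mathbf e\big|_{E_m}.\tag{1}$$
Here $\mathbf n$ is a unit normal, $d\mathbf e$ is arc length, and $a_m\in\mathbb C\setminus\{0\}$ is the jump across $E_m$. We scale intensities so that $|a_m|\le1$. By recovering $f$ we mean recovering $\mu_0$ and the jumps. These determine $f$ apart from its mean, which the lifting of [4] also ignores.

### 2.2 Recovery from non-uniform Fourier samples

Our guarantee uses the following parameters. None of them depends on $\Gamma$.

**Definition 1.** Let $\rho\ge1$ and $\nu\ge0$. The edge set is *$(\rho,\nu)$-curved* if $|\nabla\mu_0|\ge K\|\mu_0\|_\infty/\rho$ on $E$ and, for $0<t\le1$, every arc of $E$ of length $t/K$ contains a point of curvature at least $Kt^\nu/\rho$.

Such $\rho,\nu$ exist whenever no component of $E$ is straight. Indeed, the signed curvature is then analytic with finitely many zeros, and $\nu$ can be their largest order. Strictly convex edges have $\nu=0$, and ordinary inflection points give $\nu=1$.

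**Definition 2.** A number $\kappa\ge1$ is a *condition bound* for $f$ if $|a_m|\ge1/\kappa$ for all $m$, and $\int_Eq^2\,d\mathbf e\ge\|q\|_2^2/\kappa$ for all $q\in\mathcal B$ orthogonal to $\mu_0$.

A finite $\kappa$ always exists, by uniqueness of $\mu_0$. It enters our main result only through its logarithm.

**Theorem 3.** There is a universal constant $c$ with the following property. Let $f$ have a $(\rho,\nu)$-curved edge set and condition bound $\kappa$. Let $1/\log|\Gamma|\le\varepsilon\le1/2$ and $L=\lceil c\log(\kappa|\Gamma|)\rceil$. Suppose $\Theta$ is a uniformly random subset of $\Gamma$ of size
$$|\Theta|\ \ge\ (\rho L)^{28(\nu+1)}\,K^{2-2\varepsilon}\,|\Gamma|^{\varepsilon}.\tag{2}$$
Then the algorithm of Sections 2.5 and 2.6, given the samples and $\Lambda_0,\rho,\nu,\kappa,\varepsilon$, recovers $f$ exactly with probability greater than $1-|\Gamma|^{-2}$. Specifically, after $|\Gamma|^{O(1/\varepsilon)}$ operations it starts an iteration, costing $|\Gamma|^{O(1)}$ operations per step, whose $i$-th iterate is within $2^{-2^i}$ of the true jumps and of a fixed nonzero multiple of $\mu_0$.

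The constants in the running time exponents are universal. An operation is an arithmetic step, a one-dimensional quadrature or root computation, or a linear program of polynomial size. We do not track rounding errors.

The proof occupies the rest of this section. We fix three absolute constants in order: a small $\theta$, a large $C_1$, and a large $c$. Constants written $C$ or $O(\cdot)$ are independent of these three. Set
$$M=\lceil C_1\rho K\rceil,\qquad s=n/M,\qquad B=(\rho L)^{4(\nu+1)},$$
$$\ell=s^{-\varepsilon}/B,\qquad d=\lceil2/\varepsilon\rceil,\qquad N=\lceil LM^2B^3\ell^{-2}\rceil .$$
Since $|\Theta|\le|\Gamma|\le9n^2$, condition (2) forces $3n/K\ge B^{7/2}$. Consequently
$$s\ge B^3\ge L^{12},\qquad 4\le d\le L,\qquad L^3N\le|\Theta|.$$

From $\Theta$ we generate $L^3N$ independent uniform elements of $\Gamma$. If $i$ distinct frequencies have appeared, we repeat a random one of them with probability $i/|\Gamma|$, and otherwise take a random unused element of $\Theta$. We divide these draws into *blocks* of size $N$.

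A quantity is *negligible* if it is at most $n^{O(1)}2^{-L}$. Every tolerance below is at least $(\kappa n)^{-O(1)}2^{-L/2}$. For large $c$, negligible terms are therefore absorbed, and we omit them from estimates.

### 2.3 Local geometry of the edge set

For the rest of Section 2 we dilate space by $M$ and regard $f$ and $E$ as $M$-periodic in $\mathbb R^2$.

**Lemma 4.** Let $\mathbf e\in E$. Take an orthonormal frame whose origin is within $20$ of $\mathbf e$ and whose first axis is within angle $\pi/4$ of the tangent at $\mathbf e$.

(a) Within distance $100$ of the origin, $E$ is the graph of one function $\phi$. This function is holomorphic and $O(1)$ for $|x|\le100$, where $\phi'$ differs from its value at $\mathbf e$ by at most $\theta/100$. For $|x|\le50$, the quantities $|\phi''|$, $|\phi'''|$ and $|\phi^{(l)}|/l!$, $l\ge2$, are at most $1$.

(b) The function $\mu_0/|\nabla\mu_0(\mathbf e)|$ is $O(1)$ on the complex ball of radius $20$ about $\mathbf e$. At real points of this ball, its modulus is within a factor $2$ of the distance to $E$.

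(c) Every arc of $E$ of length $1/(3L^2)$ contains a point of curvature at least $8/B$.

*Proof.* On the complex ball of radius $10^3$ about $\mathbf e$, Bernstein's inequality bounds the second derivatives of $\mu_0$ by $C(K/M)^2\|\mu_0\|_\infty$. Also $|\nabla\mu_0(\mathbf e)|\ge K\|\mu_0\|_\infty/(\rho M)$. On that ball, therefore,
$$|\nabla\mu_0-\nabla\mu_0(\mathbf e)|\le(C/C_1)|\nabla\mu_0(\mathbf e)|.\tag{3}$$
This gives (b). The implicit function theorem and Cauchy's estimates then give (a). For (c), Definition 1 supplies curvature at least $(K/M)^{\nu+1}(3L^2)^{-\nu}/\rho\ge8/B$. ∎

In particular, $E$ has length $O(1)$ in each unit square and $O(M^2)$ per period.

Let $I=[-4,4]$, and write $\|g\|$ for the supremum norm of a function on $I$. Divide $I$ into $8L^2$ *slots* of length $L^{-2}$. By (c), the middle third of each slot contains a point where $|\phi''|\ge8/B$.

Markov's polynomial inequality states that $\sup|P'|\le(\deg P)^2\sup|P|/r$ on an interval of half-length $r$. Suppose $g$ is a polynomial of degree at most $L$ plus a function that is holomorphic and $n^{O(1)}$ on $|x|\le100$. Truncating its Taylor series at degree $L$ changes $g$ negligibly in $C^2(I)$. Hence, if the points $x_i$ meet every slot,
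$$\|g'\|\le L^2\|g\|,\qquad\|g''\|\le L^4\|g\|,\qquad\|g\|\le2\max_i|g(x_i)|.\tag{4}$$

The *fit* to points $(x_i,y_i)$ is a real polynomial $p$ of degree at most $L$ minimizing $\max_i|p(x_i)-y_i|$. It is found by linear programming. If the $x_i$ meet every slot, comparison with the Taylor polynomial of $\phi$ and (4) give
$$\|p-\phi\|\le4\max_i|y_i-\phi(x_i)|.\tag{5}$$

### 2.4 Arc averages and their estimation

Let $w(\boldsymbol\xi)$ be a positive multiple of $\exp\big(-(1-|\boldsymbol\xi|^2)^{-2}(4|\boldsymbol\xi|^2-1)^{-2}\big)$ for $1/2<|\boldsymbol\xi|<1$, and zero elsewhere. It is a Gevrey function of order $3/2$. Its inverse Fourier transform $W$ is radial, and $W$ and its first two derivatives are $O(e^{-\sqrt{|\mathbf r|}})$.

Put $G(t)=\int W(v,t)\,dv$ and normalize $w$ so that $G(0)=1$. Then $G$ is the Fourier transform of a smooth even probability density, so
$$G'(0)=0,\qquad |G(t)|\le1-\min(t^2,1)/C.\tag{6}$$
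Fix an absolute constant $t_0\in(0,1]$ with $G'(t_0)\ne0$.

For a vector-valued distribution $\sigma$, define $F_\sigma=sW(s\,\cdot)*\sigma$. If $\sigma$ is periodic, then
$$F_\sigma(\mathbf r)=\frac1{sM^2}\sum_{\mathbf k\in\Gamma}w(\mathbf k/n)\,\hat\sigma[\mathbf k]\,e^{j2\pi\mathbf k\cdot\mathbf r/M},\tag{7}$$
where $\hat\sigma[\mathbf k]$ is the integral of $e^{-j2\pi\mathbf k\cdot\mathbf r/M}$ against $\sigma$ over a period. For $\sigma=\nabla f$ this equals $j2\pi M\mathbf k\hat f[\mathbf k]$.

An *arc* will now mean a curve $\gamma(u)=(x_0+u,p(u))$, $|u|\le\ell$, in some orthonormal frame. Its midpoint is $\gamma(0)$. It is *curved* if $|p'|\le3$ and $|p''|\ge1/B$ throughout. Define
$$A_\sigma(\gamma)=\frac1{2\ell}\int_{-\ell}^{\ell}F_\sigma(\gamma(u))\,du,\qquad A=A_{\nabla f}.$$
Let $\sigma[a,\phi]$ be the measure $a(-\phi',1)\,dx$ on the graph of $\phi$ over $I$. This is the local form of (1). Since $s\ge L^{12}$, edge points farther than $1/(4L^2)$ from $\mathbf r$ contribute negligibly to $F_{\nabla f}(\mathbf r)$.

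**Lemma 5.** (a) Suppose $\mathbf r$ is within $5$ of $E$. Let $\mathbf e$ be its nearest edge point and $a$ the jump there. Then
$$F_{\nabla f}(\mathbf r)=a\,\mathbf n(\mathbf e)\,G(s|\mathbf r-\mathbf e|)+O(|a|/s).$$

(b) Let $\phi$ be any real function with $\|\phi'\|\le\theta$, let $x_i$ lie in the middle third of a slot, and let $t\in\{0,t_0\}$. Let $\gamma$ be an arc over $[x_i-\ell,x_i+\ell]$ within vertical distance $3\theta/s$ of the graph of $\phi+t/s$. Vary $(a,\phi)$ in the direction $(\alpha,\dot\phi)$, and put $h=as\dot\phi$. The second component of $A_{\sigma[a,\phi]}(\gamma)$ then has derivative
$$\alpha G(t)-h(x_i)G'(t)+O\big(\theta|\alpha|+\theta\|h\|+\|h'\|/B\big).$$

*Proof.* (a) In the tangent frame at $\mathbf e$ we have $\mathbf r=(0,y)$, $|\phi(u)|\le u^2$ and $|\phi'(u)|\le|u|$. The filtered gradient is
$$a\int_{|v|\le4s}W\big(-v,\ sy-s\phi(v/s)\big)\,\big(-\phi'(v/s),1\big)\,dv .$$
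Replacing $\phi$ by zero changes the integrand by $O\big(e^{-\sqrt{|v|}}(v^2+|v|)/s\big)$, which proves the claim.

(b) At a point $(x,y)$ of $\gamma$, the derivative of the second component of $F$ is
$$s\int_I\big[\alpha W-h(u)\partial_2W\big]\big(s(x-u),\,s(y-\phi(u))\big)\,du .$$
Substitute $v=s(x-u)$. The second argument becomes $t+O(\theta(1+|v|))$, and $h(u)=h(x_i)+O\big(\|h'\|(\ell+|v|/s)\big)$. The range of integration contains $|v|\le s/(4L^2)$. The decay of $W$ and its derivatives now gives the formula. ∎

The next lemma shows that averages over curved arcs are cheap to estimate.

**Lemma 6.** Suppose $\sigma$ is periodic and, for a periodic $g\ge0$,
$$|F_\sigma(\mathbf r)|\le Cs\int_Ee^{-\sqrt{s|\mathbf r-\mathbf e|}}\,g(\mathbf e)\,d\mathbf e.\tag{8}$$
Let $\gamma$ be curved, let $\mathbf k$ be uniform in $\Gamma$, and put
$$X_\sigma(\gamma)=\frac{|\Gamma|}{sM^2}\,w(\mathbf k/n)\,\hat\sigma[\mathbf k]\cdot\frac1{2\ell}\int_{-\ell}^\ell e^{j2\pi\mathbf k\cdot\gamma(u)/M}du .$$
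Then $\mathbb EX_\sigma(\gamma)=A_\sigma(\gamma)$ and $\mathbb E|X_\sigma(\gamma)|^2\le CB\ell^{-2}\int g^2$, where the integral is over one period of $E$.

*Proof.* The mean follows from (7). For the second moment we use van der Corput's lemma [16, Ch. VIII]. It bounds $|\int e^{j\psi}|$ by $C\lambda^{-1/2}$ if $|\psi''|\ge\lambda$, and by $C/\lambda$ if $\psi'$ is monotone and $|\psi'|\ge\lambda$.

Write $\boldsymbol\xi=\mathbf k/M$ in the frame of $\gamma$. Only $|\boldsymbol\xi|\ge s/2$ contributes. If $|\xi_2|\ge s/20$, the first bound applies with $\lambda=s/(20B)$. Otherwise $|\xi_1+\xi_2p'|\ge s/4$, and the second applies. In both cases the integral over $u$ is $O(\sqrt{B/s})$. Parseval's identity and $|\Gamma|\le9s^2M^2$ give
$$\mathbb E|X_\sigma(\gamma)|^2\le CB\ell^{-2}\,s\int_{[0,M]^2}|F_\sigma|^2 .$$
Since $s\int_Ee^{-\sqrt{s|\mathbf r-\mathbf e|}}d\mathbf e=O(1)$, Cauchy–Schwarz in (8) yields $\int|F_\sigma|^2\le Cs^{-1}\int g^2$. ∎

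### 2.5 Locating the edges

**The dictionary.** Let $\mathcal D$ consist of the curved arcs $(x_0+u,\sum_{l=0}^d\beta_lu^l)$, in either ordering of the coordinate axes, with
$$x_0,\beta_l\in s^{-2}\mathbb Z,\qquad x_0,\beta_0\in[0,M],\qquad|\beta_l|\le2\quad(l\ge1).$$
Arcs are repeated periodically. There are $n^{O(1/\varepsilon)}\le\exp(C\log^2|\Gamma|)$ of them per period.

At an edge point $\mathbf e$ of curvature at least $8/B$, order the axes so that the slope is at most $1$. Round the abscissa to $s^{-2}\mathbb Z$, and then round the Taylor coefficients of $\phi$ there. By Lemma 4(a), the error is $O(s^{-2}+\ell^{d+1})=O(s^{-2})$ in $\phi$ and $O(s^{-2}+\ell^3)$ in $\phi''$. The resulting arc is thus curved and belongs to $\mathcal D$. We call it the *matched arc* at $\mathbf e$. By Lemma 5(a), it satisfies
$$A(\gamma)=a\,\mathbf n(\mathbf e)+O(|a|/B).\tag{9}$$

**The state.** Call each $z\in\mathbb Z^2/M\mathbb Z^2$ a *cell*. Let $\{\omega_z\}$ be the partition of unity by bilinear tent functions, so that $\omega_z$ vanishes beyond distance $2$ from $z$. An *open* cell stores a frame centered at $z$, a number $b_z$, and a real polynomial $p_z$ of degree at most $L$. The current model is the periodic measure
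$$\tau=\sum_{z\text{ open}}\omega_z\,\sigma[b_z,p_z].$$
We say the state has *level $\eta$* if both of the following hold.

1. If an unopened cell is within $2$ of $E$, the jump there has modulus at most $\eta$.
2. In the frame of each open cell, $E$ is locally a graph $\phi_z$ as in Lemma 4, with $\|\phi_z\|\le5$, $\|\phi_z'\|\le\theta/2$ and jump $a_z$, and
$$|a_z|\ge\eta/3,\qquad|b_z-a_z|+s|a_z|\,\|p_z-\phi_z\|\le\theta\eta.\tag{10}$$

Initially no cell is open, and the level is $1$.

**One round.** At level $\eta$ we perform three steps.

*Estimate.* In each open cell, let $x_i$ maximize $|p_z''|$ on the middle third of slot $i$. For $t\in\{0,t_0\}$, let $\gamma_{i,t}$ be the graph of $p_z+t/s$ over $[x_i-\ell,x_i+\ell]$. Take $L^2$ unused blocks. For each of these arcs and each arc of $\mathcal D$, let $\tilde A(\gamma)$ be $A_\tau(\gamma)$ plus the median of the block means of $X_{\nabla f-\tau}(\gamma)$. The median is taken in each of the four real coordinates.

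*Refine.* In each open cell, let $D_{i,t}$ be the second component of $\tilde A(\gamma_{i,t})-A_{\sigma[b_z,p_z]}(\gamma_{i,t})$, and put
$$y_i=p_z(x_i)+\operatorname{Re}\frac{G(t_0)D_{i,0}-D_{i,t_0}}{s\,b_z\,G'(t_0)} .$$
Replace $p_z$ by the fit to the points $(x_i,y_i)$, and $b_z$ by $b_z+D_{1,0}$.

*Detect.* Accept $\gamma\in\mathcal D$ if $\eta/4\le|\tilde A(\gamma)|\le2\eta$ and
$$|\tilde A(\gamma')|\le|\tilde A(\gamma)|+L^{-3}\eta$$
for every $\gamma'\in\mathcal D$ whose midpoint is within $3$ of that of $\gamma$. For each unopened cell, try the frames centered there and rotated by multiples of $\theta/100$. Open the cell if, in one such frame, the accepted midpoints in $I\times I$ have abscissae meeting every slot and ordinates differing by at most $\theta$. Let $p_z$ be the fit to these midpoints. Let $b_z$ be the second component of $\tilde A(\gamma)$ for any one of their arcs.

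**Proposition 7.** Suppose the state has level $\eta\ge2^{-L/2}$. Conditionally on the past, one round produces level $\eta/2$ with probability at least $1-|\Gamma|^{-4}$.

*Proof.* We drop the subscript $z$ when working in one cell.

*Accuracy of the estimates.* By (10), $\|p-\phi\|\le3\theta/s$. Then (4) gives $\|p'\|\le\theta$ and $\|p''-\phi''\|\le1/B$. Hence $|p''(x_i)|\ge7/B$. Since $|\phi'''|\le1$ and $\ell\le1/B$, each $\gamma_{i,t}$ is curved.

We claim that $\nabla f-\tau$ satisfies (8) with $g=\eta$. Split it using the $\omega_z$. Unopened cells obey the bound by condition 1. For an open cell we compare the integrand
$$a\,\omega_z(u,\phi(u))\,W\big(s(\mathbf r-(u,\phi(u)))\big)\,(-\phi'(u),1)$$
with the same expression for $(b,p)$. Each of $|a-b|$, $s|a|\|p-\phi\|$ and $|a|\|p'-\phi'\|$ is at most $\eta$. The difference is therefore $O\big(\eta\,e^{-\sqrt{s|\mathbf r-(u,\phi(u))|}}\big)$. Each edge point is involved in $O(1)$ cells, so the claim follows.

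By Lemma 6, a block mean has variance at most $CB\ell^{-2}M^2\eta^2/N\le C\eta^2/(LB^2)$. Each real coordinate thus errs by more than $\eta/(2B)$ with probability at most $1/4$. By Hoeffding's inequality, its median does so with probability at most $e^{-L^2/8}$. A union bound shows that, with the stated probability,
$$|\tilde A(\gamma)-A(\gamma)|\le\eta/B\quad\text{for all arcs used}.\tag{11}$$
We assume (11) from now on.

*Refinement halves the error.* Put $h=as(\phi-p)$, so that $|a-b|+\|h\|\le\theta\eta$. Integrate Lemma 5(b) along the segment from $(b,p)$ to $(a,\phi)$. On this segment the amplitude is $a(1+O(\theta))$, and $\|h'\|/B\le\theta\|h\|$ by (4). Together with (11), this gives
$$D_{i,t}=(a-b)G(t)-h(x_i)G'(t)+O(\theta^2\eta).$$
Thus $b+D_{1,0}=a+O(\theta^2\eta)$ and $s|a||y_i-\phi(x_i)|=O(\theta^2\eta)$. By (5), the new error in (10) is $O(\theta^2\eta)$. This is at most $\theta\eta/2$ for small $\theta$.

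*Accepted arcs follow an edge.* Let $\gamma$ be accepted. Since $A(\gamma)$ is not negligible, $\gamma$ passes within $1$ of some $\mathbf e\in E$. Let $a$ be the jump there. By Lemma 4(c), a matched arc is among the competitors $\gamma'$. The acceptance rule, (9), (11) and Lemma 5(a) imply
$$\eta/5\le|a|\le3\eta,\qquad\frac1{2\ell}\int_{-\ell}^\ell\big|G\big(s\operatorname{dist}(\gamma(u),E)\big)\big|\,du\ge1-CL^{-3}.$$
By (6), $\operatorname{dist}(\gamma(u),E)\le\theta^2/s$ outside a fraction $C\theta^{-4}L^{-3}\le1/(4L^2)$ of $[-\ell,\ell]$.

By Lemma 4(b), the function $\mu_0(\gamma(u))/|\nabla\mu_0(\mathbf e)|$ is holomorphic and $O(1)$ for $|u|\le1/2$. On $[-\ell,\ell]$ it is within $C(2\ell)^{d+1}\le Cs^{-2}$ of a polynomial $P$ of degree $d\le L$. Outside the exceptional set, $|P|\le C\theta^2/s$. Every point is within $\ell/(2L^2)$ of a nonexceptional one, so Markov's polynomial inequality extends this bound to the whole interval at the cost of a factor $2$. Applying Lemmas 4(b) and 5(a) again,
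$$\max_u\operatorname{dist}(\gamma(u),E)\le C\theta^2/s,\qquad\tilde A(\gamma)=a\mathbf n+O(\theta^2\eta),\tag{12}$$
where $\mathbf n$ is the normal at the edge point nearest to $\gamma(0)$.

*New cells are correct.* Suppose a cell is opened. Two of its midpoints have abscissae at least $7$ apart and ordinates at most $\theta$ apart. By (12) and Lemma 4(a), $E$ is a graph in this frame, with $\|\phi\|\le5$ and $\|\phi'\|\le\theta/2$. Now (5) and (12) give $\|p-\phi\|\le C\theta^2/s$. The second component of the upward normal is $1+O(\theta^2)$, so $|b-a|\le C\theta^2\eta$. As $\eta/5\le|a|\le3\eta$, condition (10) holds at level $\eta/2$.

*No required cell is missed.* Let an unopened cell be within $2$ of an edge with $\eta/2<|a|\le\eta$. Matched arcs of this edge have $|\tilde A|=|a|+O(\eta/B)$. By Lemma 5(a), their competitors have $|\tilde A|\le|a|+O(\eta/B)$. Since $B\ge L^4$, all these matched arcs are accepted.

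One of the trial frames has $\|\phi'\|\le\theta/40$ and $\|\phi\|\le3$. In it, the matched midpoints meet every slot by Lemma 4(c). By (12), all accepted midpoints in $I\times I$ have ordinates within $\theta$ of each other. The cell is therefore opened, and condition 1 holds at level $\eta/2$. ∎

### 2.6 Exact recovery

The rounds consume fresh samples, so they can reach only finite accuracy. To finish, we use the finite bandwidth of $\mu_0$.

For $\mu\in\mathcal B$ near $\mu_0$, let $E_m(\mu)$ be the component of $\{\mu=0\}$ near $E_m$. For $\vartheta=(\mu,(b_m))$, define $\sigma_\vartheta$ by (1) with curves $E_m(\mu)$ and jumps $b_m$. Put
$$\Phi(\vartheta)=(\hat\sigma_\vartheta[\mathbf k])_{\mathbf k\in\Theta}.$$
The samples give us $\Phi(\vartheta_0)$, where $\vartheta_0=(\mu_0,(a_m))$.

On a ball of radius $n^{-O(1)}$ about $\vartheta_0$, the first two derivatives of $\Phi$ are $n^{O(1)}$. To see this, allow $\mu$ to be complex. By (3), on such a ball the equation $\mu(\mathbf e+\zeta\mathbf n(\mathbf e))=0$ has a unique root with $|\zeta|\le1$. The root is holomorphic in $\mu$ and satisfies $|\zeta|\le1/s$ and $|d\zeta/d\mathbf e|\le1$. With $\mathbf r=\mathbf e+\zeta\mathbf n$, and $\perp$ denoting a quarter turn,
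$$\hat\sigma_\vartheta[\mathbf k]=\sum_mb_m\oint_{E_m}e^{-j2\pi\mathbf k\cdot\mathbf r/M}\,d\mathbf r^\perp .$$
This is holomorphic in $\vartheta$ and is $O(M^2)$, so Cauchy's estimates apply.

Let $V$ be the real vector space of directions $v=(q,(\alpha_m))$ with $q\in\mathcal B$, $q\perp\mu_0$ and $\alpha_m\in\mathbb C$. Its dimension is $O(M^2)$.

**Lemma 8.** With probability at least $1-Cn^{-6}$,
$$\|D\Phi(\vartheta_0)v\|_2\ge(\kappa n)^{-O(1)}\|v\|_2\qquad\text{for all }v\in V.$$

*Proof.* Let $\|v\|_2=1$. The derivative of $\sigma_\vartheta$ in direction $v$ is the following distribution on $E$:
$$\dot\sigma_v=\alpha\,\mathbf n\,d\mathbf e+\nabla\big(a\,q\,(\partial_{\mathbf n}\mu_0)^{-1}\,d\mathbf e\big).$$
It satisfies (8) with $g=|\alpha|+s|aq|/|\nabla\mu_0|$. By Definition 2, $\int g^2\ge(\kappa n)^{-O(1)}$.

For each cell within $2$ of $E$, fix a frame centered there with $\|\phi'\|\le\theta$. In the middle third of each slot, fix $x_i$ with $|\phi''(x_i)|\ge8/B$. The graphs of $\phi+t/s$ over $[x_i-\ell,x_i+\ell]$, for $t\in\{0,t_0\}$, form a deterministic family of at most $16M^2L^2$ curved arcs. Let $\mathcal Av$ list the values $A_{\dot\sigma_v}(\gamma)$ on this family.

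In each frame, the function $h$ of Lemma 5(b) is $-asq/\partial_y\mu_0$ evaluated on the graph. By (3), it is holomorphic and $n^{O(1)}$ for $|x|\le100$. Lemma 5(b) and (4) give
$$|\alpha|+\|h\|\le C\max_\gamma|A_{\dot\sigma_v}(\gamma)|+C\theta(|\alpha|+\|h\|),$$
where the maximum is over the arcs of that cell. Absorb the last term, square, and sum over cells. Since $g\le|\alpha|+|h|$, we obtain, for all $v$ by homogeneity,
$$(\kappa n)^{-O(1)}\|v\|_2^2\le\int g^2\le C\|\mathcal Av\|_2^2.\tag{13}$$

Take $L$ unused blocks. Let $\mathcal X_iv$ list the means of $X_{\dot\sigma_v}(\gamma)$ over block $i$. Lemma 6 and (13) give
$$\mathbb E\|\mathcal X_iv-\mathcal Av\|_2^2\le\frac{CM^2L^2B}{\ell^2N}\|\mathcal Av\|_2^2\le\frac14\|\mathcal Av\|_2^2 .$$
Equip $V$ with the Euclidean norm $|v|=\|\mathcal Av\|_2$. Put $S_i=\mathcal A^\dagger\mathcal X_i$, where $\dagger$ denotes the pseudoinverse. Then $\mathbb E|v-S_iv|^2\le|v|^2/4$. By independence, the products $Q_i=(\mathrm{Id}-S_L)\cdots(\mathrm{Id}-S_{i+1})$, with $Q_L=\mathrm{Id}$, satisfy
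$$\mathbb E\|Q_i\|_F^2\le4^{i-L}\dim V .$$
Hence $\|Q_0\|_F\le1/2$ and $\sum_i\|Q_i\|_F^2\le n^8$ with probability at least $1-Cn^{-6}$. On this event, the telescoping identity $\mathrm{Id}=Q_0+\sum_{i=1}^LQ_iS_i$ gives, for all $v$ simultaneously,
$$|v|\le2Ln^4\max_i\|\mathcal X_iv\|_2\le n^{O(1)}\|D\Phi(\vartheta_0)v\|_2 .$$
The last step holds because $\mathcal X_iv$ is a linear combination of entries of $D\Phi(\vartheta_0)v$ with coefficients $n^{O(1)}$. Now apply (13). ∎

*Proof of Theorem 3.* Run $\lceil L/2\rceil$ rounds. Together with Lemma 8, these involve at most $L^3$ blocks. The total failure probability is at most $L|\Gamma|^{-4}+Cn^{-6}<|\Gamma|^{-2}$. Assume no failure occurs.

The final level satisfies $\eta\le2^{-L/2}<1/\kappa$, so every cell within $2$ of $E$ is open. By (10) and (4), each stored graph is within $\kappa\eta$ of its true graph in $C^1(I)$. Distinct components of $E$ are more than $20$ apart, by Lemma 4(a). Grouping the stored graphs by proximity therefore identifies the components. After orienting each group consistently, we read off estimates $\tilde a_m$ of the jumps with error at most $\eta$.

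Next, form the quadratic form
$$q\longmapsto\sum_{z\text{ open}}\int_{\operatorname{graph}p_z}\omega_z\,q^2$$
on $\mathcal B$, integrating with respect to arc length. It is within $n^{O(1)}\kappa\eta$ of the form $\int_Eq^2$, taken over one period. The latter has kernel spanned by $\mu_0$ and spectral gap at least $1/\kappa$. A unit minimizer $\tilde\mu$ of the computed form is thus within $(\kappa n)^{O(1)}\eta$ of $\mu_0$, after a choice of sign for $\mu_0$.

Restrict $\Phi$ to the hyperplane $\langle\mu,\tilde\mu\rangle=1$. Rescaling $\mu$ does not change $\Phi$, so $\vartheta_*=(\mu_0/\langle\mu_0,\tilde\mu\rangle,(a_m))$ reproduces the data. For the same reason, $D\Phi(\vartheta_*)$ annihilates $(\mu_0,0)$. Projection from $\tilde\mu^\perp$ to $\mu_0^\perp$ shrinks norms by at most a factor $2$. Lemma 8 therefore bounds the smallest singular value of the restricted $D\Phi(\vartheta_*)$ below by $(\kappa n)^{-O(1)}$. The second derivative bound extends this to a ball of radius $(\kappa n)^{-O(1)}$.

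Starting from $(\tilde\mu,(\tilde a_m))$, apply the Gauss–Newton iteration
$$\vartheta^+=\vartheta-D\Phi(\vartheta)^\dagger\big(\Phi(\vartheta)-\Phi(\vartheta_*)\big).$$
It is computable from the data, since $E_m(\mu)$ is the part of $\{\mu=0\}$ within $1/2$ of the $m$-th group of graphs. Taylor's theorem gives
$$\|\vartheta^+-\vartheta_*\|_2\le H\|\vartheta-\vartheta_*\|_2^2\qquad\text{whenever }\|\vartheta-\vartheta_*\|_2\le1/H,$$
for some $1\le H\le(\kappa n)^{O(1)}$. The initial error is at most $(\kappa n)^{O(1)}2^{-L/2}$, which is below $1/(2H)$ for large $c$. The $i$-th error is then at most $2^{-2^i}$.

Each round costs $n^{O(1/\varepsilon)}$ operations, and each later step costs $n^{O(1)}$. ∎

## 3. EXAMPLES AND LOWER BOUNDS

Take $\mu_0\propto\cos2\pi Kx+\cos2\pi Ky-1$ with $K$ an integer. Its zero set is a $K\times K$ array of strictly convex ovals. Definition 1 is invariant under this scaling, so $\rho=O(1)$ and $\nu=0$.

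If the jumps have moduli in $[1/2,1]$, then also $\kappa=O(1)$. For $K=1$ this holds because $\mu_0$ is irreducible. For general $K$, split $q$ according to the residues of its frequencies modulo $K$. The pieces are orthogonal both on the torus and on $E$, and each reduces to the case $K=1$.

With $\varepsilon=1/\log|\Gamma|$, Theorem 3 recovers these images from $K^2\log^{O(1)}|\Gamma|$ samples. The $K^2$ jumps enter the data linearly, so fewer than $K^2$ samples cannot determine them.

The last result shows that the improvement requires both a change of algorithm and the exclusion of straight edges. Recall that the lifting $\mathcal T(\hat f)$ of [4] stacks the two Toeplitz matrices of size $|\Lambda_2|\times|\Lambda_1|$ generated by $k_1\hat f[\mathbf k]$ and $k_2\hat f[\mathbf k]$, where $\Lambda_1+\Lambda_2=\Gamma$.

**Proposition 9.** Let $f$ be as in Section 2.1, and let $\Theta\ne\emptyset$ be uniformly random of a given size.

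(a) For any square $\Lambda_1$, the probability that $\hat f$ minimizes $\|\mathcal T(\cdot)\|_*$ subject to the data is at most $C_f|\Theta|/|\Gamma|^{1/2}$, where $C_f$ depends only on $f$.

(b) If $E$ has a straight component, there is an image with the same bandwidth and a different edge set that has the same samples as $f$ with probability at least $1-|\Theta|/|\Gamma|^{1/2}$.

*Proof.* (a) Fix $\mathbf k_0\ne0$ with $\hat f[\mathbf k_0]\ne0$. By enlarging $C_f$, we may assume $n\ge2|\mathbf k_0|$. Put $N_1=\min(|\Lambda_1|,|\Lambda_2|)$. In each Toeplitz matrix, the entry indexed by $\mathbf k_0$ occurs at least $N_1/4$ times, in distinct rows and columns. Pairing with the corresponding partial permutation matrix gives $\|\mathcal T(\hat f)\|_*\ge N_1/C_f$.

Translating $f$ by $1/(4n)$ along an axis changes it by at most $C_f/n$ in squared $L^2$ norm. Parseval's identity then gives $\sum_\Gamma|\mathbf k|^2|\hat f[\mathbf k]|^2\le C_fn$.

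Let $\hat g$ equal $\hat f$ on $\Theta$ and zero elsewhere. Its lifting has rank at most $2N_1$, and each coefficient occurs at most $N_1$ times in each Toeplitz matrix. Hence
$$\mathbb E\|\mathcal T(\hat g)\|_*^2\le2N_1\,\mathbb E\|\mathcal T(\hat g)\|_F^2\le C_fN_1^2\,n\,|\Theta|/|\Gamma| .$$
Since $\hat g$ is feasible, $\hat f$ can be a minimizer only if $\|\mathcal T(\hat g)\|_*\ge N_1/C_f$. Markov's inequality finishes the proof.

(b) A straight component has the form $\{\mathbf k_0\cdot\mathbf r\equiv\beta\bmod1\}$, with $\mathbf k_0\in\mathbb Z^2$ primitive. Then $\sin\pi(\mathbf k_0\cdot\mathbf r-\beta)$ is a factor of $\mu_0$. A small change of $\beta$ moves this component alone and preserves the bandwidth. It changes $f$ by a function of $\mathbf k_0\cdot\mathbf r$, whose spectrum meets $\Gamma$ in at most $|\Gamma|^{1/2}$ points. A union bound gives the claim. ∎

## 4. DISCUSSION AND CONCLUSION

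Images with a nonsingular bandlimited edge set fall into two classes. If an edge is straight, every method needs order $|\Gamma|^{1/2}$ uniformly random samples. Otherwise, for every $\varepsilon>0$ and all large grids, $|\Gamma|^{\varepsilon}$ samples allow exact recovery in polynomial time. Polylogarithmically many suffice in time $|\Gamma|^{O(\log|\Gamma|)}$. By Proposition 9(a), no sharper analysis of the nuclear norm program with square filters can reach these rates.

The guarantee is asymptotic. We have not optimized the exponent of $\rho L$ in (2), and we make no claim at practical image sizes. The algorithm is not a single convex program, it takes $\Lambda_0$ and bounds on the geometry as input, and the samples are assumed noiseless. Whether $K^2\,\mathrm{polylog}|\Gamma|$ samples suffice in polynomial time remains open.
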